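\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ha}{\widehat a}
\newcommand{\hb}{\widehat b}
\newcommand{\ta}{\widetilde a}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat B}
\newcommand{\hC}{\widehat C}
\newcommand{\tA}{\widetilde A}

\title{Sparse Kronecker Product Decomposition:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the non-asymptotic convergence theorem of Wu and Feng for Sparse Kronecker Product Decomposition (SKPD). Their algorithm alternates between least squares and the Lasso. We control both steps with one inequality, which compares the minimizer with the orthogonal projection of the truth. We also observe that the printed hypotheses of the theorem contradict each other. We therefore prove it under a weaker hypothesis that can be satisfied, with the same constants and two corrections that we show to be necessary. The same inequality gives convergence from the spectral initialization at a rate independent of the sparsity, and it extends to the multi-term model.
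\end{abstract}

\section{Introduction}

The aim of this paper is to simplify the convergence theory of SKPD, an approach to signal region detection in image regression due to \citet{wu}. SKPD writes the coefficient image as the Kronecker product of a sparse factor, which locates the signal, and a small dense factor, which describes its shape. The two factors are fitted alternately. The main result of \citet{wu}, their Theorem 1, says that under a restricted isometry property (RIP) the iterates approach the truth geometrically, up to an explicit noise term. Our references to that paper follow its arXiv version.

Alternating minimization under RIP has a substantial literature. \citet{jain} analyzed the unpenalized algorithm as a perturbed power method. \citet{lee} treated sparse factors, with hard thresholding pursuit in place of the Lasso. \citet{zhao} based their analysis on the strong convexity of the subproblems, and \citet{ose} viewed each step as a minimization over a subspace of matrices. For Kronecker products with several factors, see \citet{feng}.

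The only proof of the SKPD theorem that we know is the original one, which treats the two steps by different methods. For least squares, it inverts a Gram matrix and quotes a perturbation lemma of \citet{jain}. For the Lasso, it counts the error in the other factor as extra noise and bounds the correlation of this noise with every image block. It then invokes a Lasso error bound, together with a lower bound on the norm of the iterate.

We replace these ingredients by a single inequality, Lemma \ref{lem}. With one factor fixed, a step searches a subspace of rank-one matrices. The part of the truth outside this subspace is orthogonal to it, so by RIP it has little effect on the fit. Moreover, RIP gives curvature on the whole subspace. Hence the penalty only has to dominate the observation noise, and the Lasso step is no harder than the least squares step. The proof quotes no outside result, although its ideas have precedents. The point of comparison is the power method iterate of \citet{jain}. The polarization of RIP appears in \citet{candes} and \citet{plan}. Splitting the $\ell_1$ norm along the support is standard \citep{bickel}.

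Section \ref{sec:model} recalls the model and the algorithm. Section \ref{sec:theory} states the results and relates them to the printed theorem. The proofs are in the Appendix.

\medskip
\noindent{\bf Notations:} We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_1$ for the Frobenius, operator and entrywise $\ell_1$ norms. The entrywise inner product is $\ip{\cdot}{\cdot}$.

\section{The One-term SKPD}\label{sec:model}

\subsection{The model}
Cut each image, whether a matrix or a tensor, into $p$ blocks of $d$ pixels, and list the blocks as the rows of a $p\times d$ matrix. This rearrangement preserves inner products and turns a Kronecker product into a rank-one matrix \citep{vanloan}. With the block size correctly specified, the model becomes
\begin{equation}\label{model}
y_i=\ip{X_i}{C}+\epsilon_i\quad(1\le i\le n),\qquad C=ab^\T .
\end{equation}
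Here $a\in\R^p$ is a unit vector with at most $s$ nonzero entries, and $b\in\R^d$ is nonzero.

\subsection{The path following algorithm}
Let $L(M)=(2n)^{-1}\sum_i(y_i-\ip{X_i}{M})^2$. From a unit vector $\ha^{(0)}$, the algorithm computes, for $t\ge1$,
\begin{equation}\label{alg}
\hb^{(t)}=\argmin_z L(\ha^{(t-1)}z^\T),\qquad
\ta^{(t)}=\argmin_z\big\{L(z\,\hb^{(t)\T})+\lambda^{(t)}\|z\|_1\big\},
\end{equation}
and sets $\ha^{(t)}=\ta^{(t)}/\|\ta^{(t)}\|$ and $\hC^{(t)}=\ha^{(t)}\hb^{(t)\T}$. We fix the common sign of $(a,b)$ so that $\ip{\ha^{(0)}}{a}\ge0$, and write
\[
\mu_t=\|\ha^{(t)}-a\|,\qquad e_t=\|\hb^{(t)}-b\|/\|b\|.
\]

\section{Theoretical Results}\label{sec:theory}

All results in this section are deterministic. Put $\ip{M}{N}_n=n^{-1}\sum_i\ip{X_i}{M}\ip{X_i}{N}$.

\begin{condition}[Restricted isometry property]
The design satisfies $k$-RIP with constant $\delta\in[0,1)$ if
$\big|\ip{M}{M}_n-\|M\|_F^2\big|\le\delta\|M\|_F^2$ whenever $M$ has rank at most $k$.
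\end{condition}

\subsection{Estimation error of one-term SKPD}

Let $E=n^{-1}\sum_i\epsilon_iX_i$. Let $\tau_1$ be the largest Euclidean norm of a row of $E$, and let $\tau_2=\|E\|_{op}$. Let $\theta^2$ be the maximum of $\ip{M}{M}_n$ over matrices $M$ with one nonzero row and $\|M\|_F=1$. Set $K=\theta\sqrt{s(1+\delta)}$. The constants of \citet{wu} are
\begin{equation}\label{const}
\begin{aligned}
\kappa_1&=\frac{\mu_0}{2}+\frac{\delta}{1-\delta},&\qquad
\kappa_2&=\frac{6K}{(1-\kappa_1\mu_0)(1-\delta)^{-1}-\tau_2/\|b\|},\\
\nu_1&=\frac{\tau_2}{(1-\delta)\|b\|},&
\nu_2&=\frac{6\tau_1\sqrt s}{\|b\|(1-\kappa_1\mu_0)(1-\delta)-\tau_2}.
\end{aligned}
\end{equation}
As is implicit there, the denominators are assumed positive. With $\rho=\kappa_1\kappa_2$, their error bounds are
\begin{equation}\label{ab}
\alpha_t=\rho^t\mu_0+\frac{\kappa_2\nu_1+\nu_2}{1-\rho},\qquad
\beta_{t+1}=\kappa_1\rho^{t}\mu_0+\frac{\kappa_1\nu_2+\nu_1}{1-\rho}\qquad(t\ge0).
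\end{equation}

One of their hypotheses needs attention. They assume $\kappa_1<1$ and $0<\kappa_2<1$, expecting $\theta$ to be of order $p^{-1/2}$. But a matrix with one nonzero row has rank one, so RIP forces $\theta^2\ge1-\delta$. Thus, whenever $\kappa_2>0$,
\begin{equation}\label{lower}
K\ge\sqrt{1-\delta^2},\qquad \kappa_2\ge6K(1-\delta).
\end{equation}
Since $\kappa_1<1$ implies $\delta<1/2$, we get $\kappa_2>3\sqrt3/2$. The printed theorem is therefore true, but only vacuously. To obtain a theorem with content, we weaken $\kappa_2<1$ to $\kappa_1\kappa_2<1$.

\begin{thm}[Non-asymptotic]\label{main}
Assume model \eqref{model} and $2$-RIP with constant $\delta$. Suppose that
\begin{equation}\label{hyp}
\kappa_1<1,\qquad \rho<1,\qquad \mu_0\ge(\kappa_2\nu_1+\nu_2)(1-\rho)^{-2}.
\end{equation}
Choose any $r_t\in[0,\beta_t]$ and run \eqref{alg} with
\begin{equation}\label{lam}
\lambda^{(t)}=2\|\hb^{(t)}\|\big\{\tau_1+\theta\sqrt{1+\delta}\,\|b\|\,r_t\big\}.
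\end{equation}
Then the iterates are well defined, and for all $t\ge1$,
\begin{equation}\label{concl}
\mu_t\le\alpha_t,\qquad e_t\le\beta_t,\qquad
\frac{\|\hC^{(t)}-C\|_F}{\|C\|_F}\le(1+\kappa_2)\max\{e_t,r_t\}+\nu_2 .
\end{equation}
\end{thm}

\begin{remark}\label{rem}
The schedule of \citet{wu} is $r_t=\beta_t$. Besides the weaker hypothesis, Theorem \ref{main} then differs from their statement in two places. First, the factor $\|b\|$ in \eqref{lam} is used in their proof but omitted from their statement. Second, their third bound has $e_t$ in place of $\max\{e_t,r_t\}$, whereas their Lasso estimate is in terms of $\beta_t$. Whenever $r_t\le e_t$, for example when $r_t=0$, all three bounds in \eqref{concl} are exactly the printed ones.
\end{remark}

\begin{remark}
The conditions \eqref{hyp} can be satisfied, and under them both corrections in Remark \ref{rem} are necessary. Take $\epsilon=0$ and let the $X_i/\sqrt n$ be an orthonormal basis of $\R^{2\times d}$, so that $\delta=0$ and $\theta=1$. Let $a=(3/5,4/5)^\T$, $s=2$ and $\mu_0=1/10$. Then \eqref{hyp} holds with $\rho\approx0.43$, and $\beta_t=\rho^{t-1}/200$. Here $\hb^{(t)}=(1-\mu_{t-1}^2/2)\,b$, and $\ta^{(t)}$ is proportional to the soft thresholding of $\|b\|a$ at level $\lambda^{(t)}/\|\hb^{(t)}\|$. Take $r_t=\beta_t$.

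If the factor $\|b\|$ is dropped from \eqref{lam}, then $\ta^{(1)}=0$ for $\|b\|\le1/100$. If $\|b\|=1$, then $\ha^{(t)}$ is proportional to $a-2\beta_t(1,1)^\T$, so $\|\hC^{(t)}-C\|_F\ge2\beta_t/5$. For large $t$ this exceeds $(1+\kappa_2)e_t=O(\rho^{2t})$.
\end{remark}

The next result uses the choice $r_t=0$. It needs no hypothesis on the initial error, and its contraction factor does not involve $s$.

\begin{thm}[Initialization]\label{init}
Assume model \eqref{model}, $2$-RIP with $\delta\le1/5$, and $\max\{\tau_2,\sqrt s\,\tau_1\}\le\|b\|/20$. Let $\ha^{(0)}$ be a leading left singular vector of $\sum_iy_iX_i$, and let $\lambda^{(t)}=2\tau_1\|\hb^{(t)}\|$. Then for all $t\ge1$,
\[
\mu_t\le\frac{\delta^t}{2}+\frac{\tau_2+8\sqrt s\,\tau_1}{\|b\|},\qquad
e_t\le\frac{\mu_{t-1}}{2}+\frac{5\tau_2}{4\|b\|}.
\]
\end{thm}

\subsection{Estimation error of multi-term SKPD}

In the $R$-term model, $C=AB^\T$, where $A\in\R^{p\times R}$ has orthonormal columns and at most $s$ nonzero entries. We assume that $B\in\R^{d\times R}$ has rank $R$, and put $\chi=\|B\|_F/\sigma_{\min}(B)$. The algorithm is \eqref{alg} with $R$-column matrices and the normalization $\hA=\tA(\tA^\T\tA)^{-1/2}$. Since a common rotation of $A$ and $B$ leaves $C$ unchanged, let $Q_t$ be an orthogonal matrix minimizing $\|\hA^{(t)}-AQ\|_F$, and set
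\[
\mu_t=\|\hA^{(t)}-AQ_t\|_F,\qquad e_t=\|\hB^{(t)}-BQ_{t-1}\|_F/\|B\|_F .
\]

The multi-term Theorem 4 of \citet{wu} is also vacuous, because its $\kappa_2$ has the form \eqref{const} with an extra factor $\sqrt R$. We prove the following replacement. Its constants differ from theirs and depend on $\chi$.

\begin{thm}[Multi-term]\label{multi}
Assume the $R$-term model and $2R$-RIP with constant $\delta$. Keep the formulas for $\kappa_1,\rho,\alpha_t,\beta_t$, but take
\[
\kappa_2=4\chi+14\chi^2RK,\qquad
\nu_1=\frac{\sqrt R\,\tau_2}{(1-\delta)\|B\|_F},\qquad
\nu_2=\frac{14\chi^2\sqrt{Rs}\,\tau_1}{\|B\|_F}.
\]
Suppose that \eqref{hyp} holds and that $\lambda^{(t)}=2\|B\|_F\{\tau_1+\theta\sqrt{R(1+\delta)}\,\|B\|_F\,r_t\}$ with $r_t\in[0,\beta_t]$. Then the iterates are well defined and satisfy \eqref{concl}.
\end{thm}

\appendix
\section{Proofs}

We first prove Theorem \ref{main} and the one lemma it uses. The two extensions follow. Dividing $y$, $\epsilon$ and $b$ by $\|b\|$, and $\lambda^{(t)}$ by $\|b\|^2$, changes neither the relative errors nor the constants \eqref{const}. So we assume $\|b\|=1$, and likewise $\|B\|_F=1$.

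\subsection{The main theorem}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We use one fact of plane geometry. Let $x$ be a unit vector and $\|z-x\|<1$. Then $z\neq0$, the cosine $c$ of the angle between $z$ and $x$ is positive, and $1-c^2$ is the squared distance from $x$ to the line through $z$. Hence
\begin{equation}\label{geo}
\tfrac12\big\|z/\|z\|-x\big\|^2=1-c\le1-c^2\le\|z-x\|^2 .
\end{equation}

\emph{The constants.} Since $\kappa_1<1$, we have $\delta<1/2$. Then \eqref{lower} gives $1>\rho\ge6K\delta\ge5\delta$. Thus $\delta<1/5$, $K>0.9$ and $\kappa_2\ge4.8K>4$. In particular,
\begin{equation}\label{dom}
\kappa_2\ge2\delta+4K,\qquad \nu_2\ge6\sqrt s\,\tau_1,\qquad \mu_0\le2\kappa_1<1/2 .
\end{equation}
For $t\ge1$, \eqref{ab} and \eqref{hyp} give
\begin{equation}\label{rec}
\beta_t=\kappa_1\alpha_{t-1}+\nu_1,\qquad
\alpha_t=\kappa_2\beta_t+\nu_2\le\rho\mu_0+(1-\rho)\mu_0=\mu_0 ,
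\end{equation}
so $\beta_t<1/8$. We now argue by induction, assuming $\mu_{t-1}\le\min\{\mu_0,\alpha_{t-1}\}$. This holds for $t=1$.

\emph{The least squares step.} Put $u=\ha^{(t-1)}$. Then $C^\T u=(1-\mu_{t-1}^2/2)\,b$. Also $\|C-uu^\T C\|_F$ is the distance from $a$ to the line through $u$, which is at most $\mu_{t-1}$. Lemma \ref{lem}, transposed and with $\ell=0$, gives
\begin{equation}\label{bstep}
e_t\le\frac{\mu_{t-1}^2}{2}+\frac{\delta\mu_{t-1}+\tau_2}{1-\delta}.
\end{equation}
Therefore $e_t\le\kappa_1\alpha_{t-1}+\nu_1=\beta_t$.

\emph{The Lasso step.} Put $v=\hb^{(t)}/\|\hb^{(t)}\|$ and $\gamma=\ip{v}{b}$, so that $Cv=\gamma a$. By \eqref{geo}, $\gamma>0$ and $\|C-Cvv^\T\|_F=\sqrt{1-\gamma^2}\le e_t$. Since $\delta\le1/5$ and $e_t\le2/5$, we have $(1-\delta)\gamma>1/\sqrt2$. Lemma \ref{lem} applies to $w=\|\hb^{(t)}\|\,\ta^{(t)}$ with $\ell=\lambda^{(t)}/\|\hb^{(t)}\|\ge\tau_1$, and gives
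\begin{equation}\label{astep}
\sqrt2\,\|w/\gamma-a\|\le2\delta e_t+2\sqrt s\,(\ell+\tau_1)=2\delta e_t+4Kr_t+6\sqrt s\,\tau_1 .
\end{equation}
By \eqref{dom} and \eqref{rec}, the right side is at most $\kappa_2\max\{e_t,r_t\}+\nu_2\le\alpha_t<1$. So $w\ne0$, and \eqref{geo} with $z=w/\gamma$ yields
\[
\mu_t\le\kappa_2\max\{e_t,r_t\}+\nu_2\le\alpha_t\le\mu_0 .
\]
This closes the induction. Finally, $\hC^{(t)}-C=\ha^{(t)}(\hb^{(t)}-b)^\T+(\ha^{(t)}-a)b^\T$ has Frobenius norm at most $e_t+\mu_t$, which gives the third bound.
\end{proof}

\begin{lemma}\label{lem}
Assume model \eqref{model} and $2$-RIP. Let $v$ be a unit vector, and let $w$ minimize $L(wv^\T)+\ell\|w\|_1$. Then
\[
(1-\delta)\|w-Cv\|\le\delta\|C-Cvv^\T\|_F+\eta,\qquad
\eta=\begin{cases}\tau_2&\text{if }\ell=0,\\ \sqrt s\,(\ell+\tau_1)&\text{if }\ell\ge\tau_1.\end{cases}
\]
The case $\ell=0$ does not use sparsity, so it also holds with all matrices transposed.
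\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem}]
For matrices $M,N$ of rank at most one,
\begin{equation}\label{pol}
|\ip{M}{N}_n-\ip{M}{N}|\le\delta\|M\|_F\|N\|_F .
\end{equation}
Indeed, scale both to unit norm and apply RIP to $M\pm N$. The left side is then at most $\frac\delta4(\|M+N\|_F^2+\|M-N\|_F^2)=\delta$.

By RIP the objective is strongly convex, so $w$ exists and is unique. Put $h=w-Cv$, $H=hv^\T$ and $N=C-Cvv^\T$. Then $wv^\T-C=H-N$, and $\ip{H}{N}=0$ because $Nv=0$. Moving from $w$ towards $Cv$ cannot decrease the objective. As the penalty is convex, this gives $\ip{\nabla L(wv^\T)}{H}\le\ell(\|Cv\|_1-\|w\|_1)$, that is,
\[
\ip{H}{H}_n\le\ip{N}{H}_n+\sum_{j=1}^p\Big\{(Ev)_jh_j+\ell\,|(Cv)_j|-\ell\,|w_j|\Big\}.
\]
The left side is at least $(1-\delta)\|h\|^2$, and $\ip{N}{H}_n\le\delta\|N\|_F\|h\|$ by \eqref{pol}. It remains to bound the sum by $\eta\|h\|$. For $\ell=0$, this follows from $\|Ev\|\le\tau_2$. For $\ell\ge\tau_1$, use $|(Ev)_j|\le\tau_1$. A term with $a_j=0$ has $(Cv)_j=0$ and $w_j=h_j$, so it is nonpositive. There are at most $s$ other terms, each at most $(\tau_1+\ell)|h_j|$. The Cauchy--Schwarz inequality finishes the proof.
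\end{proof}

\subsection{The extensions}

\begin{proof}[\bf Proof of Theorem \ref{init}]
We begin with the usual perturbation argument \citep{wedin}. Write $n^{-1}\sum_iy_iX_i=C+\Delta$. Testing against rank-one matrices and using \eqref{pol} gives $\|\Delta\|_{op}\le\delta+\tau_2\le1/4$. The leading singular value $\sigma$ of $C+\Delta$ is thus at least $3/4$, and $\sigma\ha^{(0)}=\ip{b}{z}a+\Delta z$ for a unit vector $z$. So the component of $\ha^{(0)}$ orthogonal to $a$ has norm at most $1/3$. Since $\ip{\ha^{(0)}}{a}\ge0$, we get $\mu_0\le\sqrt2/3<1/2$.

Suppose $\mu_{t-1}\le1/2$. Inequality \eqref{bstep} used only RIP, and it gives $e_t\le\mu_{t-1}/2+5\tau_2/4<2/5$. Inequality \eqref{astep} used only $\delta\le1/5$ and $e_t\le2/5$. With $r_t=0$, its right side is at most $\delta\mu_{t-1}+\tau_2/2+6\sqrt s\,\tau_1<1/2$. By \eqref{geo}, the same bound holds for $\mu_t$. Iterating, and using $(1-\delta)^{-1}\le5/4$, proves the theorem.
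\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{multi}]
Lemma \ref{lem} has the following matrix form. Let $V\in\R^{d\times R}$ have orthonormal columns, and let $W$, with rows $W_j$, minimize $L(WV^\T)+\sum_j\phi(W_j)$. Then
\begin{equation}\label{lemR}
(1-\delta)\|W-CV\|_F\le\delta\|C-CVV^\T\|_F+\eta .
\end{equation}
Here $\eta=\sqrt R\,\tau_2$ if $\phi=0$, and $\eta=\sqrt s\,(\ell+\tau_1)$ if $\phi$ is a seminorm with $\tau_1\|z\|\le\phi(z)\le\ell\|z\|$. To see this, repeat the proof with rows in place of coordinates and $\phi$ in place of $\ell|\cdot|$. The matrices $H=(W-CV)V^\T$ and $N=C-CVV^\T$ are orthogonal and have rank at most $R$, so $2R$-RIP gives \eqref{pol} for them. The sum is bounded as before, since $\|EV\|_F\le\sqrt R\,\tau_2$, the rows of $EV$ have norm at most $\tau_1$, and $CV$ has at most $s$ nonzero rows.

Since $\kappa_2\ge4\chi\ge4$, we have $\kappa_1<1/4$, so $\delta<1/5$ and $\mu_0<1/2$. The relations \eqref{rec} still hold and give $\beta_t<1/(8\chi)$. Assume $\mu_{t-1}\le\min\{\mu_0,\alpha_{t-1}\}$. Put $U=\hA^{(t-1)}$, and rename $(AQ_{t-1},BQ_{t-1})$ as $(A,B)$.

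The first-order condition for $Q_{t-1}$ says that $A^\T U$ is symmetric. Hence
\[
B-C^\T U=\tfrac12B(U-A)^\T(U-A),\qquad C-UU^\T C=(I-UU^\T)(A-U)B^\T .
\]
These have Frobenius norms at most $\mu_{t-1}^2/2$ and $\mu_{t-1}$. So \eqref{lemR}, transposed and with $\phi=0$, gives $e_t\le\kappa_1\mu_{t-1}+\nu_1\le\beta_t$.

Take the polar decomposition $\hB^{(t)}=VS$. Since $e_t<1/(8\chi)$, the eigenvalues of the symmetric matrix $S$ lie in $[7/(8\chi),9/8]$. As $\lambda^{(t)}\ge2\tau_1$, we may apply \eqref{lemR} to $W=\tA^{(t)}S$, with $\phi(z)=\lambda^{(t)}\|S^{-1}z\|_1$ and $\ell=\frac87\chi\sqrt R\,\lambda^{(t)}\ge\tau_1$. We have $\|C-CVV^\T\|_F\le e_t$ and
\[
(\tA^{(t)}-A)S=(W-CV)+A(B-\hB^{(t)})^\T V .
\]
It follows that
\[
2\|\tA^{(t)}-A\|_F\le\frac{16\chi}{7}\cdot\frac{e_t+2\sqrt s\,\ell}{1-\delta}
\le4\chi e_t+7\chi^2\sqrt{Rs}\,\lambda^{(t)}
\le\kappa_2\max\{e_t,r_t\}+\nu_2\le\alpha_t .
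\]
Since $\alpha_t<1/2$, the matrix $\tA^{(t)}$ has full column rank. Its polar factor $\hA^{(t)}$ is nearest to it in Frobenius norm among matrices with orthonormal columns \citep[Chapter 8]{higham}. Therefore $\mu_t\le\|\hA^{(t)}-A\|_F\le2\|\tA^{(t)}-A\|_F$, which closes the induction. The third bound follows from $\|\hC^{(t)}-C\|_F\le e_t+\|\hA^{(t)}-A\|_F$.
\end{proof}

\end{document}
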